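# The critical width for turnpike behavior in the identification of parallel recurrent networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a model must be before its initial state can be fixed in least-squares simulation error minimization (SEM) without substantially changing the optimal outputs, whatever the data. We consider parallel networks of $n$ uniformly exponentially stable recurrent units with an $\ell_1$-bounded readout, trained to global optimality on $N$ bounded samples. We bound the worst-case cumulative squared discrepancy between the solutions with fixed and free initial state by the Kolmogorov widths of a single unit. For Lipschitz units that have a rest state and are identifiable from their free responses, we prove a converse. These bounds locate the critical width at which turnpike behavior sets in. For scalar Elman-type units, it is an explicit multiple of $\log N$ to leading order for the linear activation, of order $\log N$ for $\tanh$, and of order $N^{1/4}$ for ReLU. For $\tanh$ units read out through their recurrent weights, an $\ell_1$ penalty of weight $\kappa$ reduces it to order $\log\min\{N,1/\kappa\}$. One fixed network then has the cumulative turnpike property for every normalized dataset of every length.

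## 1. Introduction

Simulation error minimization (SEM) fits a state-space model by comparing its simulated output with a measured one [4]. The simulation needs an initial state. This state can be optimized along with the parameters, but in the training of recurrent networks it is usually set to a fixed value.

Schiller and Müller [1] analyze this simplification with turnpike theory, which originates in optimal control [5]. Their *cumulative turnpike property* requires the accumulated discrepancy between the optimal outputs for fixed and free initial state to stay bounded as the dataset grows. They derive it from output stability, convexity of the stage cost, and an optimality condition [1, Ass. 5]. A related condition is used in [2], while [3] treats gradients instead of minimizers.

Stability and convexity can be ensured by design. The optimality condition, however, refers to the unknown minimizers. It is verified in [1] for realizable data, finite-energy disturbances, and affine least-squares problems, and overparameterized models are mentioned because they can fit the data exactly. This leaves open which nonlinear models have the turnpike property *for every dataset*, and whether they must be large enough to interpolate.

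Two lines of work bear on this question. First, parallel networks become convex as they grow: $N+1$ units suffice for $N$ samples [6], the duality gap at width $n$ is $O(1/n)$ [7], and smooth dictionaries have faster approximation rates [8]. Second, best approximation by small networks is discontinuous in the data [9,10]. Neither line involves an initial state or determines the width at which turnpike behavior begins.

**Contributions.** We determine this width for least-squares SEM with parallel networks of stable units and an $\ell_1$-bounded readout. All statements concern global minimizers and the worst case over normalized data.

In Section 3.2, we bound the cumulative squared discrepancy by a quantity that depends only on the unit, $n$, and $N$. No optimality condition or noise model is needed. In Section 3.3, we prove a converse under an additional regularity and identifiability assumption. The two bounds give the critical width whenever the Kolmogorov widths of the unit decay regularly. Under the same assumptions, no fixed unregularized network has the turnpike property for all data, unless the unit responses span a space of bounded dimension. In Section 3.4, we show that regularization removes this obstruction for a class of analytic units. In Section 4, we obtain the sharp thresholds for linear, $\tanh$, and ReLU units. In particular, for the unit in the example of [1], order $\log N$ copies are necessary and sufficient.

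**Notation.** Time indices run over $j\in[0,N-1]$. On $\mathbb R^N$, we use the normalized inner product $\langle v,w\rangle=\frac1N\sum_jv_jw_j$ and the normalized norms $\|v\|_p=(\frac1N\sum_j|v_j|^p)^{1/p}$, so that $\|v\|_1\le\|v\|_2$. The Euclidean norm is $|\cdot|$, and logarithms are natural. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and the constants $C_1,C_2,\dots$ may depend on the unit, but not on $n$, $N$, $\kappa$, or the data.

## 2. Problem setting

This section defines the model class and the two SEM problems to be compared.

### 2.1. Preliminaries

A *unit* is a system $\xi^+=f(\xi,u;a)$ with scalar output $h(\xi,u;a)$. The state set $\Xi$, the input set $\mathcal U$, and the parameter set $\mathcal A\subset\mathbb R^q$ are compact. Both $\Xi$ and $\mathcal U$ contain the origin, and $\Xi$ lies in the unit ball. The maps $f$ and $h$ are continuous, with values in $\Xi$ and $[-1,1]$, respectively.

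For a given input sequence, $\varphi_j(\xi,a)$ denotes the output at time $j$ from the initial state $\xi$. We write $\varphi(\xi,a)\in\mathbb R^N$ for the output sequence and set $\varphi(a):=\varphi(0,a)$.

A *parallel network of width $n$* feeds the same input to $n$ units and has the output
$$y(x_0,\theta)=\sum_{i=1}^nc_i\,\varphi(\xi_i,a_i).\tag{1}$$
Here, $x_0=(\xi_1,\dots,\xi_n)\in\Xi^n$, and $\theta=(c_i,a_i)_{i=1}^n$ ranges over the set $\Theta_n$ defined by $a_i\in\mathcal A$ and $\sum_i|c_i|\le1$. Examples are diagonal state-space models, Elman networks with a diagonal recurrent matrix, and jointly trained ensembles.

**Assumption 1 (Output stability).** There are $C\ge1$ and $\lambda\in(0,1)$ such that $|\varphi_j(\xi,a)-\varphi_j(a)|\le C\lambda^j|\xi|$ for all $j$, $\xi$, $a$, and all inputs with values in $\mathcal U$.

This is the counterpart of [1, Ass. 3] for a single unit. We impose it throughout.

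### 2.2. System identification

A dataset consists of an input in $\mathcal U^N$ and measured outputs $Y\in[-1,1]^N$. No relation between the two is assumed. For $\kappa\in[0,1]$, the cost is
$$J(x_0,\theta)=\|y(x_0,\theta)-Y\|_2^2+\kappa\sum_{i=1}^n|c_i|.\tag{2}$$
The *free problem* minimizes $J$ over $\Xi^n\times\Theta_n$. The *fixed problem* minimizes $J(\bar x,\cdot)$ over $\Theta_n$ for a prescribed $\bar x\in\Xi^n$. Minimizers exist by compactness, and we denote their outputs by $y^*$ and $y'$, respectively.

For either problem, let $V(Y)$ be the optimal value and $\mathcal O(Y)$ the compact set of optimal outputs, for $Y\in\mathbb R^N$. The map $\mathcal O$ is upper semicontinuous. The function $V(Y)-\|Y\|_2^2$ is the minimum of a compact family of affine functions. It is therefore concave, with superdifferential $-2\operatorname{conv}\mathcal O(Y)$ [11, Sec. VI.4.4]. Hence, the one-sided directional derivatives of $V$ are
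$$\partial_wV(Y)=2\langle Y,w\rangle-2\max_{y\in\mathcal O(Y)}\langle y,w\rangle.\tag{3}$$
In particular, $V$ is locally Lipschitz, and for almost every $Y$ we have $\mathcal O(Y)=\{y\}$ and $\nabla V(Y)=2(Y-y)$.

## 3. The critical width

In this section, we define the worst-case discrepancy and bound it from above and from below.

### 3.1. Worst-case turnpike characterization

**Definition 1 (Turnpike constant and critical width).** Let
$$E(n,N,\kappa):=\sup\ \sum_{j=0}^{N-1}|y_j'-y_j^*|^2,$$
where the supremum is over all datasets of length $N$, all $\bar x\in\Xi^n$, and all optimal outputs $y'$, $y^*$. With $E_0:=72C^2/(1-\lambda)$, the *critical width* is
$$n^*(N,\kappa):=\min\{n\ge1\mid E(n,N,\kappa)\le2E_0\}.$$

Boundedness of $E$ in $N$ gives the cumulative turnpike property [1, Def. 1] with $\alpha(s)=s^2$ and one constant for all data. In [1], $y'$ is compared with a closest optimal sequence $y^*$. This makes no difference here, since our lower bounds are attained at data for which $y'$ and $y^*$ are unique. Replacing $2E_0$ by any constant larger than $E_0$ does not change the asymptotic results below.

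**Definition 2 (Kolmogorov widths).** For $k\ge0$, let
$$d_k:=\sup_{N,\ \text{inputs in }\mathcal U^N}\ \min_{\dim\mathcal L\le k}\ \max_{a\in\mathcal A}\ \min_{v\in\mathcal L}\|\varphi(a)-v\|_2,$$
where $\mathcal L$ is a subspace of $\mathbb R^N$. For $n\ge1$, let $v_n^2:=\min\{d_{n-1}^2,\ 8d_{\lfloor n/4\rfloor}^2/n\}$.

Both sequences depend only on the unit, are non-increasing, and are at most one.

### 3.2. Width implies turnpike behavior

**Theorem 1.** *Under Assumption 1, for all $n$, $N$, and $\kappa\in[0,1]$,*
$$E(n,N,\kappa)\le E_0+8Nv_n^2.$$

The proof compares both SEM problems with the problem of unlimited width, using the following lemma. Its first bound is a randomized Carathéodory theorem. Its second bound uses iterated randomized rounding in the manner of Bansal [12]. The lemma is proven in Appendix A.

**Lemma 1 (Unbiased width reduction).** *Let $z=\sum_{i=1}^mw_ig_i$, where $g_i\in\{\pm\varphi(a)\mid a\in\mathcal A\}$, $w_i\ge0$, and $\sum_iw_i\le1$. There is a random $\tilde\theta\in\Theta_n$ with $\sum_i|\tilde c_i|=\sum_iw_i$ such that*
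$$\mathbb E\,y(0,\tilde\theta)=z,\qquad\mathbb E\|y(0,\tilde\theta)-z\|_2^2\le v_n^2.$$

*Proof of Theorem 1.* Fix a dataset. Let $\mathcal C\subset\mathbb R^{N+1}$ be the convex hull of $(0,0)$ and the points $(\pm\varphi(a),1)$, $a\in\mathcal A$. This set is compact and contains $(y(0,\theta),\sum_i|c_i|)$ for every $\theta\in\Theta_n$. Let $(z,w)$ minimize $\|z-Y\|_2^2+\kappa w$ over $\mathcal C$, with value $V_\infty$. First-order optimality gives
$$J(0,\theta)\ge V_\infty+\|y(0,\theta)-z\|_2^2,\qquad\theta\in\Theta_n.\tag{4}$$
Apply Lemma 1 to a finite representation of $(z,w)$. The penalty is preserved and the cross term has mean zero, so
$$\min_{\theta\in\Theta_n}J(0,\theta)\le\mathbb E\,J(0,\tilde\theta)\le V_\infty+v_n^2.\tag{5}$$

By Assumption 1, $|y_j(x_0,\theta)-y_j(0,\theta)|\le C\lambda^j$. All outputs and data lie in $[-1,1]$. With $\Delta:=4C/(1-\lambda)$, it follows that
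$$|J(x_0,\theta)-J(0,\theta)|\le\frac\Delta N,\qquad\|y(x_0,\theta)-y(0,\theta)\|_2^2\le\frac{C^2}{N(1-\lambda)}.\tag{6}$$

Let $(x_0,\theta)$ solve either SEM problem. Then $\theta$ minimizes $J(x_0,\cdot)$, so (5) and (6) give $J(0,\theta)\le V_\infty+v_n^2+2\Delta/N$. By (4) and (6),
$$\|y(x_0,\theta)-z\|_2^2\le2v_n^2+\frac{4\Delta}N+\frac{2C^2}{N(1-\lambda)}\le2v_n^2+\frac{E_0}{4N}.$$
Both $y'$ and $y^*$ satisfy this bound with the same $z$. The triangle inequality completes the proof. ∎

**Remark 1 (Optimality condition).** For $\kappa=0$, the argument behind (6) shows that every convex combination of $y'$ and $y^*$ has cost at least $V_\infty-\Delta/N$. By (5), the inequality in [1, Ass. 5] therefore holds with the constant $\Delta+Nv_n^2$. For a given input, the supremum in Definition 2 may be omitted. The guarantee can thus be evaluated before any output is measured.

### 3.3. Turnpike behavior requires width

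A converse needs the initial state to have some effect, since the two problems coincide if $\Xi=\{0\}$.

**Assumption 2 (Regularity and identifiability).**

a) We have $f(0,0;a)=0$ and $h(0,0;a)=0$ for all $a$. The maps $a\mapsto\varphi_j(a)$ are Lipschitz, uniformly in $j$ and the input.

b) There are a vector $\xi^\circ$ with $s\xi^\circ\in\Xi$ for $s\in[0,1]$, continuous functions $\psi_j:\mathcal A\to\mathbb R$, and an integer $\ell\ge1$ with the following properties. Under zero input, for each $j$, $\varphi_j(s\xi^\circ,a)/s\to\psi_j(a)$ uniformly in $a$ as $s\downarrow0$. Moreover, if $\sum_{i=1}^mc_i\psi_j(a_i)=0$ for all $j<\ell m$, then $\sum_{i=1}^mc_i\varphi(a_i)=0$ for every input.

Part b) says that the linearized free response of a network determines its forced response. For the units in Section 4, this reduces to the invertibility of a Vandermonde matrix.

The next result is the key step. It shows that if a wider network has an output that width $n$ cannot approximate, then the two SEM solutions separate on some dataset.

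**Proposition 1 (Separation).** *Let Assumptions 1 and 2 hold, let $N>2\ell n$, and fix an input that vanishes for $j<2\ell n$. Let $z$ be the zero-state output of a network of any width with $\sum_i|c_i|\le t\le1/2$, and suppose that*
$$\|y(0,\theta)-z\|_1\ge\delta\quad\text{for all }\theta\in\Theta_n.\tag{7}$$
*Let $0\le N_0<N$, let $\mathcal W\subset(-1,1)^{N_0}$ be open and non-empty, and assume*
$$t^2v_n^2+\kappa t+5N_0/N<\delta/2.\tag{8}$$
*Then there are $Y\in\mathcal W\times(-1,1)^{N-N_0}$ and $\bar x\in\Xi^n$ such that $y'$ and $y^*$ are unique and $\|y'-y^*\|_2\ge\delta/20$. In particular, $E(n,N,\kappa)\ge N\delta^2/400$.*

We use $N_0=0$, except in Corollary 1. A volume argument supplies a suitable $z$ for every unit and gives the following converse to Theorem 1.

**Theorem 2.** *Let Assumptions 1 and 2 hold. For each $\eta\in(0,1)$, there are an integer $M$ and a constant $\gamma\in(0,1]$ with the following property. Let $n\ge1$ with $d_{Mn}>0$, let $t\in(0,1/2]$, and set*
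$$\delta:=\gamma\left(t\,d_{Mn}/\sqrt n\right)^{1+\eta}.$$
*If $t^2v_n^2+\kappa t<\delta/2$ and $N\ge(n/\gamma)\log(1/\delta)$, then*
$$E(n,N,\kappa)\ge N\delta^2/400.$$

Proposition 1 and Theorem 2 are proven in Appendix B. For $\kappa=0$, the condition on $t$ holds whenever $t$ is small enough, since $\eta<1$. Both theorems are governed by $Nd_k^2/k$ with $k$ proportional to $n$. We first apply them to a fixed network, which is the setting of [1].

**Corollary 1 (Fixed width).** *Let Assumptions 1 and 2 hold, and let $\kappa=0$.*

a) *If $d_k=0$ for some $k$, then $E(n,N,0)\le E_0$ for all $n>k$ and all $N$.*

b) *Otherwise, for every $n$ there is a single infinite dataset for which the cumulative turnpike property [1, Def. 1] fails for every $\alpha\in\mathcal K_\infty$. The cardinality turnpike property [1, Def. 4] fails as well.*

*Proof.* Part a) follows from Theorem 1. For b), take $\eta=1/2$ and $t$ so small that $t^2v_n^2<\delta/2$. The proof of Theorem 2 gives one infinite input for which (7) holds for all large $N$.

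Apply Proposition 1 with $N_0=0$ and a large length $N_1$. By upper semicontinuity, there are $\bar x$ and a non-empty open box $\mathcal W_1\subset(-1,1)^{N_1}$ on which all optimal outputs satisfy $\|y'-y^*\|_2\ge\delta/21$. Apply the proposition again with $\mathcal W=\mathcal W_1$ and a length $N_2$ large enough for (8). This gives a box $\mathcal W_2$ with the same property at length $N_2$, whose closure lies in $\mathcal W_1\times(-1,1)^{N_2-N_1}$.

Continuing in this way, compactness yields a sequence $Y$ whose first $N_\nu$ entries lie in $\mathcal W_\nu$ for every $\nu$. Since $|y_j'-y_j^*|\le2$, at each length $N_\nu$ a fixed positive fraction of the indices satisfies $|y_j'-y_j^*|\ge\delta/42$. This rules out both properties. ∎

**Corollary 2 (Critical width).** *Let Assumptions 1 and 2 hold.*

a) *If $d_k=k^{-\beta+o(1)}$ with $\beta\ge0$, then $n^*(N,0)=N^{1/(2\beta+1)+o(1)}$.*

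b) *If $\log(1/d_k)\asymp k^{1/p}$ for large $k$, with $p>0$, and $\Lambda:=\min\{N,1/\kappa\}$ is large enough, then*
$$(\log\Lambda)^p\lesssim n^*(N,\kappa)\lesssim(\log N)^p.$$

*Proof.* The upper bounds follow from Theorem 1.

For a), fix $\eta\in(0,1)$. Since $v_n^2\le n^{-(2\beta+1)+o(1)}$, the ratio $v_n^2/(d_{Mn}/\sqrt n)^{1+\eta}$ is bounded. Hence one small $t$ is admissible in Theorem 2 for all $n$. For $n\le N^{1/(2\beta+1)-\varepsilon}$ and large $N$, the length condition holds too. Thus $E$ is at least a constant multiple of $Nn^{-(2\beta+1)(1+2\eta)}$. If $\eta$ is small in terms of $\varepsilon$, this tends to infinity uniformly in such $n$.

For b), take $\eta=1/2$, $D:=d_{Mn}/\sqrt n$, and $t:=(\gamma/8)^2D^3$. Then $t^2=\delta/8$ and $\delta\asymp D^6$, so $\log(1/\delta)\lesssim n^{1/p}$. If $n$ is at most a small multiple of $(\log\Lambda)^p$, then $\delta\ge\Lambda^{-1/4}\ge2\kappa$. Both conditions of Theorem 2 hold, and $E\ge\sqrt N/400>2E_0$. ∎

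### 3.4. Regularization permits a fixed width

For some analytic units, a penalty makes the required width independent of $N$. The proof counts zeros with Jensen's formula, as Polyanskiy and Wu [13] do for maximum likelihood estimates of mixtures.

**Theorem 3.** *Let Assumption 1 hold, and let $\mathcal A$ be an interval contained in a bounded simply connected domain $\Omega\subset\mathbb C$. Suppose that, for every input, each $\varphi_j(\cdot)$ extends holomorphically to $\Omega$, is bounded there by $2$, and vanishes at a fixed point $a^\circ\in\mathcal A$. Then there is $C_\Omega>0$ such that, for all $\kappa\in(0,1]$,*
$$n\ge C_\Omega\log(32/\kappa^2)\quad\Longrightarrow\quad E(n,N,\kappa)\le E_0\ \text{ for all }N.$$

*Proof.* Write the minimizer in the proof of Theorem 1 as $z=\sum_iw_i\sigma_i\varphi(a_i)$ and $w=\sum_iw_i$, with $w_i>0$ and $\sigma_i=\pm1$. We may assume that the sum is non-empty. Set
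$$G(a):=\frac2N\sum_j(Y_j-z_j)\varphi_j(a),\qquad\mu:=\max_{\mathcal A}|G|.$$
Moving a small amount of weight from term $i$ to any $\pm\varphi(a)$ cannot decrease the cost. Hence $\sigma_iG(a_i)=\mu$. Deleting that weight cannot decrease the cost either, so $\mu\ge\kappa$. Thus each $a_i$ is a zero of $F:=\mu^2-G^2$, and $a_i$ determines $\sigma_i$.

Comparison with the zero network gives $\|Y-z\|_2\le1$. Therefore $|G|\le4$ and $|F|\le32$ on $\Omega$, while $F(a^\circ)\ge\kappa^2$. Let $\chi$ map $\Omega$ conformally onto the unit disc with $\chi(a^\circ)=0$, and let $\varrho:=\max_{\mathcal A}|\chi|<1$. If there are $Z$ distinct points $a_i$, Jensen's formula gives $\kappa^2\le32\varrho^Z$.

With $C_\Omega:=1/\log(1/\varrho)$, we obtain $Z\le n$. A network of width $n$ thus attains $V_\infty$. Hence (5) holds with $0$ in place of $v_n$, and the rest of the proof of Theorem 1 applies. ∎

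## 4. Elman-type networks

We now consider the scalar units $\xi^+=\sigma(a\xi+u)$ with the following sets, where $\lambda\in(0,1)$.

| Activation $\sigma$ | $\mathcal A$ | $\Xi$ | $\mathcal U$ |
|---|---|---|---|
| linear | $[-\lambda,\lambda]$ | $[-1,1]$ | $[-(1-\lambda),1-\lambda]$ |
| $\tanh$ | $[-\lambda,\lambda]$ | $[-1,1]$ | $[-1,1]$ |
| ReLU | $[0,\lambda]$ | $[0,1]$ | $[-1,1-\lambda]$ |

The output is $h=\xi$ unless stated otherwise. The $\tanh$ unit with $\lambda=0.9$ is the model in [1, Sec. 5]. Let $\mathrm K$ be the complete elliptic integral of the first kind as a function of the modulus, and set
$$\Gamma(\lambda):=\frac{2\,\mathrm K(\lambda^2)}{\pi\,\mathrm K(\sqrt{1-\lambda^4})}.$$

**Theorem 4.** *For fixed $\lambda$ and $N\to\infty$, the following statements hold.*

a) *For linear units, $n^*(N,0)=(\Gamma(\lambda)+o(1))\log N$.*

b) *For $\tanh$ units, $n^*(N,0)\asymp\log N$. With the output $h=a\xi$, we have $n^*(N,\kappa)\asymp\log\min\{N,1/\kappa\}$ whenever this minimum is large enough.*

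c) *For ReLU units, $n^*(N,0)\asymp N^{1/4}$. More precisely, $N/n^4\lesssim E(n,N,0)\lesssim1+N/n^4$ for all $N\ge42n$.*

For example, $\Gamma(0.9)\approx0.74$. As $\lambda\to1$, we have $\Gamma(\lambda)\sim\frac2{\pi^2}\log\frac4{1-\lambda}$. For linear units, the leading constant therefore grows only logarithmically with the memory length.

*Proof.* In all cases, Assumption 1 holds with $C=1$, and Assumption 2a) holds with Lipschitz constant $1/(1-\lambda)$. For Assumption 2b), take $\xi^\circ=1$ and $\ell=1$. Then $\psi_j(a)=a^j$, or $\psi_j(a)=a^{j+1}$ if $h=a\xi$. If $\sum_{i=1}^mc_i\psi_j(a_i)=0$ for $j<m$, the Vandermonde determinant shows that the total weight at each distinct $a_i$ is zero. The only exception is $a_i=0$ with $h=a\xi$, and this unit has zero output.

**a) Upper bound.** Let $b(a,\hat a):=(a-\hat a)/(1-a\hat a)$ and
$$\tau_k:=\min_{a_1,\dots,a_k\in\mathcal A}\ \max_{a\in\mathcal A}\ \prod_{i=1}^k|b(a,a_i)|.$$
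Zolotarev's solution of this extremal problem (see [14]) gives
$$\tau_k^2=\exp\big(-(1+o(1))\,k/\Gamma(\lambda)\big).\tag{9}$$
Let $B(\zeta):=\prod_ib(\zeta,a_i)$ be extremal. The transfer function of a unit splits as
$$\frac1{\zeta-a}=\frac{1-B(a)/B(\zeta)}{\zeta-a}+\frac{B(a)}{B(\zeta)(\zeta-a)}.$$
The first term is a polynomial of degree less than $k$ divided by $\prod_i(\zeta-a_i)$, so it lies in a fixed space of dimension $k$. The second term is stable and causal, with $H_\infty$ norm at most $\tau_k/(1-\lambda)$. As $|u_j|\le1-\lambda$, we obtain $d_k\le\tau_k$. Theorem 1 gives $E\le E_0+8N\tau_{n-1}^2$.

**a) Lower bound.** Choose $a_0,\dots,a_n\in\mathcal A$ to maximize $\prod_{i<l}|b(a_i,a_l)|$. Maximality in each coordinate gives $\prod_{l\ne i}|b(a_i,a_l)|\ge\tau_n$. Hence the residues $r_i$ of the all-pass function $\prod_{i=0}^n1/b(\zeta,a_i)$ satisfy $|r_i|\le1/\tau_n$.

Let $z$ be the output of the network with poles $a_i$ and weights $\omega r_i$, where $\omega:=t\tau_n/(n+1)$. Its total absolute weight is at most $t$. A stable all-pass function of degree $n+1$ has $n+1$ Hankel singular values equal to one [15]. A network of width $n$ has Hankel rank at most $n$, and the Hankel norm is at most the absolute sum of the impulse response. The difference $(e_j)_{j\ge1}$ of the two impulse responses therefore satisfies
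$$\sum_j|e_j|\ge\omega,\qquad|e_j|\le2\lambda^{j-1}.$$

Let $L$ be minimal with $8\lambda^L\le(1-\lambda)\omega$, so that $L\lesssim n+\log(1/t)$. After $2n$ zeros, apply an impulse of height $1-\lambda$ every $L$ steps. Over the $L$ samples following each impulse,
$$\sum|y_j(0,\theta)-z_j|\ge(1-\lambda)\Big(\omega-2\sum_{j>L}|e_j|\Big)\ge(1-\lambda)\frac\omega2.$$
For $N\ge2(2n+L+1)$, this yields (7) with $\delta=(1-\lambda)\omega/(4L)$.

By (9), $n^2\tau_{n-1}^2/\tau_n$ is bounded, so one small $t$ satisfies (8) for all $n$. Proposition 1 gives $E\gtrsim N\tau_n^2/n^4$ whenever $N$ exceeds a constant multiple of $n$. Together with the upper bound and (9), this proves a).

**b) Upper bound on $d_k$.** Choose $\tau\in(0,1/3)$ with $\cos^2\tau>\lambda$. Let $\Omega$ be the open complex neighborhood of $\mathcal A$ of radius $\varepsilon:=\tau(\cos^2\tau-\lambda)/2$. For $a\in\Omega$, pick $\hat a\in\mathcal A$ with $|a-\hat a|<\varepsilon$.

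Suppose that the zero-state trajectories satisfy $|\xi_j(a)-\xi_j(\hat a)|\le\tau$. Then the arguments of $\tanh$ differ by at most $\lambda\tau+2\varepsilon=\tau\cos^2\tau$. Since $|\tanh'|\le1/\cos^2\tau$ on the strip $|\operatorname{Im}\zeta|\le\tau$, the same bound holds at time $j+1$. By induction, every $\varphi_j$ is holomorphic and bounded by $2$ on $\Omega$, for both choices of $h$.

By Bernstein's approximation theorem, polynomials in $a$ of degree less than $k$ approximate all $\varphi_j$ on $\mathcal A$ with a common, exponentially small error. Their coefficient vectors span a subspace of dimension at most $k$. Hence $\log(1/d_k)\gtrsim k$ for large $k$.

**b) Lower bound on $d_k$.** Apply the input $(s,0,\dots,0)$ of length $k+2$, where $k\ge1$ and $s\in(0,1]$. Since $|\tanh x-x|\le|x|^3$,
$$|\varphi_j(a)-s\psi_{j-1}(a)|\le(k+1)s^3,\qquad j\in[1,k+1].$$
Any subspace of dimension at most $k$ is orthogonal to a Euclidean unit vector $(p_j)$ supported on these indices. The polynomial $\sum_jp_j\psi_{j-1}$ has degree at most $k+1$, and its maximum modulus on the unit circle is at least one. By the Bernstein–Walsh growth inequality, its maximum modulus on $\mathcal A$ is at least $e^{-C_1k}$. Thus
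$$\sqrt{k+2}\;d_k\ge se^{-C_1k}-(k+1)^{3/2}s^3.$$
Taking $s=e^{-C_2k}$ with $C_2$ large gives $\log(1/d_k)\lesssim k$.

Corollary 2b) now applies with $p=1$. For $h=a\xi$, Theorem 3 also applies, with $a^\circ=0$. This proves b).

**c) Upper bound.** Since $a\ge0$, induction gives
$$\varphi_j(a)=\max_{0\le m\le j}\ \sum_{i=0}^{m-1}a^iu_{j-1-i}.$$
On $\mathcal A$, the first two derivatives of these polynomials are bounded by $R:=2/(1-\lambda)^3$. Hence $F_j(a):=\varphi_j(a)+Ra^2/2$ is convex, with slopes in $[-2R,2R]$. The same holds for the average $\bar F$ of the $F_j$.

Cut $\mathcal A$ at equally spaced points and at the quantiles of the measure $\bar F''$. This gives at most $2k$ intervals of length at most $1/k$, in whose interiors the slope of $\bar F$ increases by at most $4R/k$. Fix one interval, and let $\omega_j\in[0,4R]$ be the slope increase of $F_j$ in its interior. Linear interpolation of $F_j$ has error at most $\omega_j/k$, and the average of $\omega_j^2$ is at most $16R^2/k$.

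The vectors $(F_j(a))_j$ at the endpoints of the intervals, together with the constant vector, therefore show that $d_{2k+2}\le4Rk^{-3/2}$. Thus $v_n^2\lesssim n^{-4}$, and Theorem 1 applies.

**c) Lower bound.** Let $\bar u:=1-\lambda$, $\tau:=\lambda/(6n)$, and $s_l:=l\tau$ for $l\in[1,6n]$. From any state, the three inputs $(-1,\bar u,-\bar us_l)$ lead to the state $\bar u\max\{a-s_l,0\}$. After $2n$ zeros, apply these $6n$ words periodically.

Group the $s_l$ into $2n$ consecutive triples. Let $z$ be the output of the network that has one unit of weight $t/(2n)$ with $a$ at the midpoint of each triple. On every triple, the second difference of $z$ with respect to $l$ equals $\bar u\tau t/(2n)$.

For a network of width $n$, at least $n$ triples have no $a_i$ strictly between their endpoints. Its second difference vanishes on these triples, so each of them contributes at least $\bar u\tau t/(4n)$ to $\sum_j|y_j-z_j|$. The period is $18n$. For $N\ge42n$, complete periods cover at least half of the samples, and (7) holds with $\delta=\bar u\lambda t/(864n^2)$.

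Since $v_n^2\lesssim n^{-4}$, one small $t$ satisfies (8) for all $n$. Proposition 1 gives $E\gtrsim N/n^4$, which proves c). ∎

## 5. Conclusion

For parallel networks of stable units, turnpike behavior on every dataset can be guaranteed by the architecture alone. The sufficient width is determined by how well linear spaces approximate the responses of one unit. Under Assumption 2 and regular decay of these approximation errors, essentially the same width is necessary. For the Elman-type units considered here, it is logarithmic in $N$ for linear and $\tanh$ activations and of order $N^{1/4}$ for ReLU. In each case, the network has far fewer parameters than there are samples.

The lower bounds concern worst-case data, and narrower networks may have the turnpike property on a given dataset. The upper bounds use the parallel structure. The critical width of fully coupled networks is not determined here.

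## Appendix A. Proof of Lemma 1

Let $P$ be the orthogonal projector onto a subspace of dimension at most $k$ such that $e_i:=g_i-Pg_i$ satisfies $\|e_i\|_2\le d_k$ for all $i$. Call $b\in\mathbb R^m$ *admissible* if
$$\sum_ib_i=0,\qquad\sum_ib_iPg_i=0.$$
These are at most $k+1$ independent linear equations, and they imply $\sum_ib_ig_i=\sum_ib_ie_i$.

We confine each weight to an interval. A *move* along a nonzero admissible $b$ changes the weights by $s_+b$ or $-s_-b$, where $s_\pm>0$ are the largest steps that the intervals allow. The two options have probabilities $s_-/(s_++s_-)$ and $s_+/(s_++s_-)$. A move has mean zero, preserves the total weight, and brings a further weight to an endpoint. Weights at endpoints are not moved again, so the process terminates. Let $\tilde w$ denote the final weights.

*First bound.* Take $k=n-1$ and the intervals $[0,\infty)$. While more than $n$ weights are positive, a nonzero admissible $b$ is supported on them. It has entries of both signs, so a move is possible. At the end, at most $n$ weights are positive. The error $\sum_i(\tilde w_i-w_i)g_i$ is the centered version of $\sum_i\tilde w_ie_i$, whose norm is at most $d_{n-1}$. Its mean square is therefore at most $d_{n-1}^2$.

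*Second bound.* For $n\le8$, this follows from the first bound. Otherwise, let $k=\lfloor n/4\rfloor$ and $Q:=n-2k-1\ge n/4$. Confine each $w_i$ to an interval between consecutive nonnegative multiples of $1/Q$.

Suppose that $m'\ge2k+2$ weights are not at endpoints. The admissible vectors supported on them form a space of dimension at least $m'/2$. On these $m'$ coordinates, the positive semidefinite form $b\mapsto\|\sum_ib_ie_i\|_2^2$ has trace at most $m'd_k^2$. Hence some nonzero admissible $b$ satisfies
$$\Big\|\sum_ib_ig_i\Big\|_2^2\le2d_k^2|b|^2,$$
and we move along it.

At the end, at most $2k+1$ weights are not multiples of $1/Q$, and at most $Q$ are positive multiples. Thus at most $n$ weights are positive. Orthogonality of martingale increments gives
$$\mathbb E\Big\|\sum_i(\tilde w_i-w_i)g_i\Big\|_2^2\le2d_k^2\sum_i\operatorname{Var}\tilde w_i\le2d_k^2\sum_i\frac{w_i}Q\le\frac{8d_k^2}n.$$
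The middle inequality holds because $\tilde w_i$ minus its lower endpoint lies in $[0,1/Q]$ and has mean at most $w_i$. ∎

## Appendix B. Proofs of Proposition 1 and Theorem 2

### B.1. Proof of Proposition 1

Step 1 constructs data with two distant zero-state solutions. It is a version, for bounded data, of the classical link between non-convexity and non-unique nearest points; compare [16,10]. Step 2 shows that a different initial state breaks this tie. Step 3 shows that the free problem cannot stay close to both fixed problems. We write $V_s$ and $\mathcal O_s$ for the fixed problem with $\bar x_s:=(s\xi^\circ,\dots,s\xi^\circ)$.

*Step 1: A tie for the zero initial state.* With $y=y(0,\theta)$, consider the concave function
$$g(Y):=V_0(Y)-\|Y-z\|_2^2=\min_{\theta\in\Theta_n}\Big\{\|y-z\|_2^2-2\langle Y-z,y-z\rangle+\kappa\sum_i|c_i|\Big\}.$$
Apply Lemma 1 to $z/t$ and multiply the resulting weights by $t$. Averaging the expression in braces shows that $g\le t^2v_n^2+\kappa t$ everywhere.

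Fix the first $N_0$ entries of $Y$ at a point of $\mathcal W$. Over the remaining entries, maximize
$$g(Y)-\delta\max_{j\ge N_0}|Y_j-z_j|.$$
A maximizer $Y$ exists because $g$ is continuous and bounded above. The choice $Y_j=z_j$ for $j\ge N_0$ has value at least $-5N_0/N$, since $|z_j|\le1/2$. By (8), the maximizer satisfies $|Y_j-z_j|<1/2$ for $j\ge N_0$. It therefore lies in the open set $\mathcal D:=\mathcal W\times(-1,1)^{N-N_0}$.

The superdifferential of $g$ at $Y$ is $2(z-\operatorname{conv}\mathcal O_0(Y))$. By optimality, there is $\bar y\in\operatorname{conv}\mathcal O_0(Y)$ with
$$\frac2N\sum_{j\ge N_0}|\bar y_j-z_j|\le\delta.$$
Since $N_0/N<\delta/10$ by (8), this gives $\|\bar y-z\|_1\le3\delta/4$. By (7), every $y\in\mathcal O_0(Y)$ then satisfies $\|y-\bar y\|_1\ge\delta/4$. Consequently, the diameter $D$ of $\mathcal O_0(Y)$ in $\|\cdot\|_2$ is at least $\delta/4$.

*Step 2: No comparable tie for a nearby initial state.* Let $T:=2\ell n$. We claim that, for small $s>0$, any two outputs $y(\bar x_s,\theta)$ and $y(\bar x_s,\hat\theta)$ that agree for $j<T$ are within $D/10$ of each other in $\|\cdot\|_2$.

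If not, take counterexamples with $s\downarrow0$ whose parameters converge to some $\theta$ and $\hat\theta$. The input vanishes for $j<T$. Dividing the equalities by $s$ and passing to the limit gives
$$\sum_ic_i\psi_j(a_i)=\sum_i\hat c_i\psi_j(\hat a_i),\qquad j<T.$$
Assumption 2b) with $m=2n$ yields $y(0,\theta)=y(0,\hat\theta)$. By continuity, however, these outputs are at least $D/10$ apart. This proves the claim, and we fix such an $s$.

All zero-state outputs vanish for $j<T$. Changing the first $T$ entries of $Y$ therefore leaves $\mathcal O_0(Y)$ unchanged. Change them slightly, within $\mathcal D$, so that $V_s$ is differentiable at $Y$ with respect to these entries. By (3), all elements of $\mathcal O_s(Y)$ then agree for $j<T$. Hence $\mathcal O_s(Y)$ has diameter at most $D/10$.

*Step 3: Comparison through the free problem.* Suppose that the proposition is false. For almost all data in $\mathcal D$, the two fixed problems and the free problem have unique optimal outputs. Both fixed outputs are then within $\delta/20\le D/5$ of the free one. The locally Lipschitz function $H:=V_0-V_s$ thus satisfies $\|\nabla H\|_2\le4D/5$ almost everywhere in $\mathcal D$. It is therefore $(4D/5)$-Lipschitz on a ball around $Y$.

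Let $w$ point along a diameter of $\mathcal O_0(Y)$, with $\|w\|_2=1$. By (3) and Step 2,
$$\partial_wH(Y)+\partial_{-w}H(Y)\le-2D+\frac{2D}{10}=-\frac{9D}5.$$
The Lipschitz bound requires the left-hand side to be at least $-8D/5$, which is a contradiction. ∎

### B.2. Proof of Theorem 2

Let $k=Mn$, with $M$ to be chosen. We construct an input and an output $z$ that satisfy (7).

*Step 1: A large minor.* Choose an input, of some length $N'$, for which the quantity under the supremum defining $d_k$ is at least $d_k/2$. Select $a_1,\dots,a_k$ successively so that $\varphi(a_i)$ has distance at least $d_k/2$ from the span of its predecessors. The Gram determinant of these vectors is at least $(d_k/2)^{2k}$.

By the Cauchy–Binet formula and $\binom{N'}k\le(N')^k/k!$, there are times $j_1,\dots,j_k$ such that $\Phi:=(\varphi_{j_l}(a_i))_{l,i}$ satisfies
$$|\det\Phi|\ge\sqrt{k!}\,(d_k/2)^k.$$
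Equip $\mathbb R^k$ with its normalized norm $\|\cdot\|_1$. The set $\mathcal P:=\{\Phi c\mid\sum_i|c_i|\le t\}$ has the volume of a ball of radius $t|\det\Phi|^{1/k}/k$. Since $k!\ge(k/e)^k$, this radius is at least $4r$, where
$$r:=\frac{t\,d_k}{16\sqrt k}\le\frac1{32}.$$

*Step 2: A point that width $n$ cannot approximate.* Let $\mathcal K:=\{(y_{j_l}(0,\theta))_{l=1}^k\mid\theta\in\Theta_n\}$ and $\rho:=r^{1+\eta/2}$. Discretize the readout in $\ell_1$ and each $a_i$ in $\mathcal A$. By Assumption 2a), $\mathcal K$ is covered by at most $(C_3/\rho)^{(q+1)n}$ balls of radius $\rho$.

If every point of $\mathcal P$ were within $\rho$ of $\mathcal K$, comparing volumes would give $(4r)^k\le(C_3/\rho)^{(q+1)n}(2\rho)^k$, that is,
$$\big(2r^{-\eta/2}\big)^M\le\big(C_3\,r^{-1-\eta/2}\big)^{q+1}.$$
This is false if $M>(q+1)\max\{\log_2C_3,\ 1+2/\eta\}$. Fix such an $M$. Then some $\Phi\hat c\in\mathcal P$ has distance greater than $\rho$ from $\mathcal K$.

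*Step 3: A long experiment.* Let $L$ be minimal with $C\lambda^L\le\rho/8$, so that $L+1\lesssim\log(1/r)$. Consider the $k$ input words $(u_{j_l-L},\dots,u_{j_l})$, with $u_j:=0$ for $j<0$. By Assumption 2a), this padding does not change the responses. Form an infinite input consisting of $2\ell n$ zeros followed by the periodic repetition of these words. Let $z:=\sum_i\hat c_i\varphi(a_i)$ for this input.

By Assumption 1, the output of any unit at the end of word $l$ differs from its original output at time $j_l$ by at most $2C\lambda^L\le\rho/4$. For every $\theta\in\Theta_n$, the average of $|y_j(0,\theta)-z_j|$ over the $k$ word ends of a period is therefore at least $\rho/2$.

If $N\ge2(2\ell n+k(L+1))$, complete periods cover at least half of the samples, and
$$\|y(0,\theta)-z\|_1\ge\frac{\rho}{4(L+1)}\gtrsim\eta\,r^{1+\eta}.$$
Choose $\gamma$ small in terms of $\eta$ and the unit. Then (7) holds with the stated $\delta$. Moreover, $\delta\le r$, and $N\ge(n/\gamma)\log(1/\delta)$ implies the required lower bound on $N$. Proposition 1 with $N_0=0$ completes the proof. ∎
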